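# Online Joint Diagonalization on the Orthogonal Group: Small Corrections Suffice for Five Symmetric Matrices but Not for Six

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study whether an approximate common eigenbasis of $d$ time-varying real symmetric matrices can be maintained by small rotations, with operator-norm bounds independent of the matrix size and of all eigenvalue gaps. This is possible if and only if $d\le 5$. In that range, an online rule using rotations of size at most $\eta$ keeps the error, after $O(1/\eta)$ initial steps, within a constant factor of the best attainable error plus the drift over the last $O(1/\eta)$ steps. For $d\ge 6$ there are arbitrarily slow bounded streams of exactly commuting matrices that small rotations cannot follow, even if the stream is known in advance. For complex Hermitian matrices the threshold is three. The results concern the size of the corrections, not their arithmetic cost.

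## 1. INTRODUCTION

The eigenvectors of a symmetric matrix form a point of the orthogonal group $\mathrm O(N)$, and they can be sought by iterations $U_{k+1}=e^{X_k}U_k$ with $X_k$ skew symmetric. The flow of Brockett (1991) led to such a gradient method (Moore, Mahony, and Helmke, 1994) and to the Newton method of Mahony (1996). Mahony proposed his method for adaptive use, where the matrix keeps changing and a small correction at each step should keep it nearly diagonal.

Local convergence theory does not decide whether this aim can be met. A perturbation can move eigenvectors by its size divided by an eigenvalue gap, and a large matrix of norm one always has small gaps. The same question arises when several matrices are diagonalized together, as in source separation (Cardoso and Souloumiac, 1996).

For a tuple $H=(H^1,\dots,H^d)$ of symmetric matrices, write $\|H\|$ for the largest operator norm of a component. Define

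$$\operatorname{off}(U,H)=\min_{\Lambda\text{ diagonal}}\|UHU^T-\Lambda\|,\qquad \rho(H)=\min_{U\in \mathrm O(N)}\operatorname{off}(U,H).$$

Thus $\rho(H)$ is the distance from $H$ to the commuting tuples. Given a stream $H_0,H_1,\dots$, the problem is to

$$\text{keep }\operatorname{off}(U_k,H_k)\text{ small}\qquad\text{subject to}\quad\|U_{k+1}-U_k\|\le\eta .$$

Continuation methods for eigenvectors restrict the way eigenvalues coalesce (Dieci and Eirola, 1999), or take steps governed by a condition number (Armentano et al., 2018). Bounds independent of dimension and gaps are known for a static problem: two almost commuting Hermitian matrices are near a commuting pair (Lin, 1997; Friis and Rørdam, 1996; Kachkovskiy and Safarov, 2016). Loring and Sørensen (2016) proved the real version, including a version for paths of pairs, but this gives no bound on the speed of an eigenbasis.

The closest earlier results on moving a basis are the homotopy lemmas of Bratteli et al. (1998) and Lin (2010). They join an almost commuting unitary to the identity by a path of bounded length when certain K-theoretic invariants vanish. For spectra of dimension greater than one, their tolerances in the finite case depend on how the spectrum is distributed.

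This paper determines exactly for which $d$ the online problem has a uniform solution. For $d\le5$, Theorem 2.5 gives an online rule which, for every stream and every $0<\eta\le1$, achieves

$$\operatorname{off}(U_k,H_k)\le C\Big(\rho(H_k)+\max_{k-C/\eta\le l\le k}\|H_l-H_k\|\Big)\qquad(k\ge C/\eta),$$

where $C$ is an absolute constant. Commuting data that move by at most $\delta$ per step are therefore tracked with error $O(\delta/\eta)$, and this order is optimal.

For $d\ge6$, Theorem 3.4 gives bounded commuting streams with arbitrarily small steps on which every sequence with $\|U_{k+1}-U_k\|\le1$ incurs a fixed positive error. Over the complex numbers the two statements hold for $d\le3$ and $d\ge4$ respectively. Even for one matrix, no rule that depends continuously on the data can succeed (Proposition 3.1).

The positive result rests on a short path between any two approximate eigenbases. The path is built by induction on $d$ from two staggered decompositions, a device familiar from one-dimensional quantum walks (Gross et al., 2012). The induction uses a static theorem for $d-1$ matrices. The papers above do not cover three or four real matrices, and Cerjan and Loring (2023) record the case of three as unknown, so a proof of this ingredient is included. The negative result uses an integer that small corrections conserve but that the stream changes at every step. The difference between the real and complex thresholds reflects the periodic table of Kitaev (2009).

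Section 2 constructs the online rule. Section 3 proves the lower bounds and the impossibility theorem. Section 4 supplies the static ingredient.

## 2. ONLINE DIAGONALIZATION BY SMALL CORRECTIONS

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and put

$$d_{\mathbb R}=5,\qquad d_{\mathbb C}=3 .$$

A *tuple* is a list of Hermitian matrices over $\mathbb F$, and operations on tuples are componentwise. A *frame* is an orthogonal or unitary matrix $U$, identified with the basis formed by the columns of $U^*$. Over $\mathbb C$, off and $\rho$ are defined using unitary matrices. Both are 1-Lipschitz in $H$.

Two frames are *equivalent* if they differ only in the order and the signs or phases of their vectors. Equivalent frames have the same value of off. Projections are orthogonal, and $C$ denotes an absolute constant that may change from line to line.

Two standard estimates will be used. If $f$ is smooth and $f'$ has compact support, the Fourier representation of $f'$ gives

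$$\|f(a)h-hf(b)\|\le C_f\|ah-hb\|\tag{1}$$

for Hermitian $a,b$ and any $h$.

Next, suppose that the matrices $W_t=(1-t)I+tW$, $0\le t\le1$, have singular values in $[\frac12,2]$. By (1), the polar factors $w_t=W_t(W_t^*W_t)^{-1/2}$ form a path of length at most $C$, and

$$\|[w_t,h]\|\le C\|[W,h]\|\qquad\text{for Hermitian }h.\tag{2}$$

Fix also a Schwartz function $\kappa$ whose transform $\hat\kappa(x)=\int\kappa(t)e^{itx}dt$ equals 1 at zero and vanishes for $|x|\ge\frac12$.

The static ingredient is the following. It is trivial for $m\le1$ and is proved in Section 4.

**PROPOSITION 2.1.** *Let $A$ be a commuting $m$-tuple with $m\le d_{\mathbb F}-1$, and let $p$ be a projection with $\|[p,A]\|\le\varepsilon$. Then the range of $p$ has an orthonormal basis in which $pAp$ is within $C\varepsilon$ of a diagonal tuple.*

The next lemma compares two staggered decompositions of the last coordinate.

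**LEMMA 2.2.** *There is an absolute constant $R$ with the following property. Let $A$ and $B$ each be a commuting $d$-tuple, with $\|A-B\|\le2$. For $k\in\mathbb Z$ define the spectral projections*

$$E_k=1_{[(k-\frac12)R,\,(k+\frac12)R)}(A^d),\qquad F_k=1_{[kR,\,(k+1)R)}(B^d).$$

*Then there are projections $p_k\le E_k$ with $\|[p_k,A]\|\le C$ such that the matrices*

$$G_k=p_k+(E_{k+1}-p_{k+1}),\qquad W=\sum_kG_kF_k$$

*satisfy $\|W-I\|\le\frac12$ and $\|[W,A]\|\le C$.*

*Proof.* Put

$$J=\int\kappa(t)\,e^{itA^d/R}e^{-itB^d/R}\,dt .$$

Then $J=I+O(1/R)$. The support of $\hat\kappa$ gives

$$E_kJF_l=0\qquad\text{unless }l\in\{k-1,k\}.\tag{3}$$

Let $P_k=\sum_{l\ge k}F_l$. By (3), both $(\sum_{l<k}E_l)P_k$ and $(\sum_{l>k}E_l)(I-P_k)$ are $O(1/R)$. Hence $(I-E_k)P_kE_k=O(1/R)$, and the spectrum of $E_kP_kE_k$ lies within $O(1/R)$ of $\{0,1\}$.

Let $p_k$ be the spectral projection of $E_kP_kE_k$ for the part near 1. For large $R$ it is a fixed smooth function of that matrix. Since $E_k$ commutes with $A$ and $P_k$ commutes with $B$, we have $\|[E_kP_kE_k,A]\|\le4$. So $\|[p_k,A]\|\le C$ by (1).

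For $|z|=1$ consider the unitary matrices

$$F(z)=\sum_kz^kF_k,\qquad G(z)=\sum_kz^kG_k=\sum_k\big(z^kp_k+z^{k-1}(E_k-p_k)\big).$$

By (3), $JF(z)J^*$ is block tridiagonal with respect to the $E_k$. Its $(k,k+1)$ block is $z^kE_kJJ^*E_{k+1}=O(1/R)$, and the $(k+1,k)$ block is bounded in the same way. Its $(k,k)$ block is

$$E_kJ\big(z^kP_k+z^{k-1}(I-P_k)\big)J^*E_k=z^kp_k+z^{k-1}(E_k-p_k)+O(1/R).$$

The norm of a block tridiagonal matrix is at most three times the largest norm of a block. Therefore $F(z)=G(z)+O(1/R)$, uniformly in $z$.

Now $W$ is the average of $G(z)F(z)^*$ over the circle, so $\|W-I\|\le\frac12$ for large $R$. Moreover $\|[F(z)^*,A]\|\le4$, and $[G(z),A]$ is block diagonal with blocks of norm at most $C$. Averaging gives $\|[W,A]\|\le C$. ∎

**THEOREM 2.3.** *There is an absolute constant $C_0\ge 1$ with the following property. Let $H$ be a $d$-tuple with $d\le d_{\mathbb F}$, and suppose that $\operatorname{off}(U,H)\le\varepsilon$ and $\operatorname{off}(V,H)\le\varepsilon$. Then $U$ is joined to a frame equivalent to $V$ by a path of operator-norm length at most $C_0$, along which $\operatorname{off}(\cdot,H)\le C_0\varepsilon$.*

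*Proof.* We use induction on $d$, allowing the constant to grow at each of the finitely many steps.

For $d=0$ only the length matters. After changing one sign of $V$ if necessary, $VU^*=e^X$ with $X$ skew Hermitian over $\mathbb F$ and $\|X\|\le\pi$. Take the path $e^{tX}U$. Applied in each joint eigenspace, this also settles the case $\varepsilon=0$ for every $d$.

Let $d\ge1$, and scale so that $\varepsilon=1$. Choose tuples $A$ and $B$ within distance 1 of $H$ that are diagonal in the frames $U$ and $V$ respectively. Write $A'$ and $B'$ for their first $d-1$ components, and apply Lemma 2.2. The path has three parts.

*First part.* The frame $U$ is a union of bases of the ranges of the $E_k$. Apply Proposition 2.1 to $A'$ with the projections $p_k$ and $E_k-p_k$. This gives a second basis of the range of $E_k$, in which $p_k$ is diagonal and $A'$ is within $C$ of diagonal. Join the two bases by the induction hypothesis for the restriction of $A'$.

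Run these paths simultaneously, each at constant speed on $[0,1]$. The norm of a direct sum is the largest norm of a summand, so the combined path has length at most $C$. Along it $A'$ stays within $C$ of diagonal. So does $A^d$, because it is within $R/2$ of $\sum_k kRE_k$, which stays diagonal. The final frame $U'$ diagonalizes every $G_k$.

*Second part.* Follow $U'w_t$, where $w_t$ is the polar path of $W$. Since $\|[W,H]\|\le C$, estimate (2) gives $\|w_tHw_t^*-H\|\le C$. Thus the length and the error are again at most $C$. From $WF_k=G_kW$ we obtain $w_1F_kw_1^*=G_k$. Hence $U''=U'w_1$ diagonalizes every $F_k$.

*Third part.* Both $U''$ and $V$ are unions of bases of the ranges of the $F_k$, and in each of these bases $B'$ is within $C$ of diagonal. Join them simultaneously by the induction hypothesis. The component $B^d$ is within $R$ of $\sum_k kRF_k$, which stays diagonal. The final frame is equivalent to $V$. ∎

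The online rule spreads each such path over many time steps.

**ALGORITHM 2.4** (Online diagonalization).

Given $U_0$ and $0<\eta\le1$, set $L=\lceil C_0/\eta\rceil$ and $k=0$.

1. Choose a frame $V$ with $\operatorname{off}(V,H_k)=\rho(H_k)$.
2. Take the path of Theorem 2.3 for $H_k$, from $U_k$ to a frame equivalent to $V$, with $\varepsilon=\operatorname{off}(U_k,H_k)$.
3. Divide it into $L$ pieces of equal length, with endpoints $U_{k+1},\dots,U_{k+L}$.
4. Replace $k$ by $k+L$ and return to step 1.

**THEOREM 2.5.** *Let $d\le d_{\mathbb F}$. For every matrix size, every stream of $d$-tuples and every $U_0$, Algorithm 2.4 uses only past data and satisfies $\|U_{k+1}-U_k\|\le\eta$. For all $k\ge L$,*

$$\operatorname{off}(U_k,H_k)\le C\big(\rho(H_k)+\Delta_k\big),\qquad \Delta_k=\max_{\max(0,k-2L)\le l\le k}\|H_l-H_k\|.$$

*If $U_0$ is optimal for $H_0$, the bound holds for all $k\ge0$.*

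*Proof.* Each step has length at most $C_0/L\le\eta$. Let $iL\le k<(i+1)L$ with $i\ge1$. The frame $U_{iL}$ is optimal for $H_{(i-1)L}$, so

$$\operatorname{off}(U_{iL},H_{iL})\le\rho(H_{(i-1)L})+2\Delta_k\le\rho(H_k)+3\Delta_k .$$

Theorem 2.3 gives $\operatorname{off}(U_k,H_k)\le C_0(\rho(H_k)+3\Delta_k)+\Delta_k$. If $U_0$ is optimal and $k<L$, use $\operatorname{off}(U_0,H_0)\le\rho(H_k)+\Delta_k$ in the same way. ∎

**COROLLARY 2.6.** *Let $H(t)$, $t\ge0$, be a 1-Lipschitz path of commuting $d$-tuples, with $d\le d_{\mathbb F}$. For every $\varepsilon>0$ there is a $(C/\varepsilon)$-Lipschitz path of frames with $\operatorname{off}(U(t),H(t))\le\varepsilon$.*

*Proof.* Put $\tau=\varepsilon/(C_0+1)$. On $[0,\tau]$ keep an eigenbasis of $H(0)$. On $[i\tau,(i+1)\tau]$, use Theorem 2.3 to pass from the current eigenbasis of $H((i-1)\tau)$ to one of $H(i\tau)$. The speed is at most $C_0/\tau$ and the error is at most $C_0\tau+\tau$. ∎

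**REMARK 2.7.** The rule needs no knowledge of the drift rate and recovers from any initial frame. Noise of norm at most $\sigma$ in the data adds only $O(\sigma)$ to the bound. For $d=1$, each period requires a fixed number of spectral decompositions, polar decompositions and matrix logarithms. For $d\ge3$ the argument proves that the paths exist, but gives no bound on the cost of finding them.

## 3. LIMITS OF ONLINE DIAGONALIZATION

### 3.1. A Single Matrix of Order Two

**PROPOSITION 3.1.** *Consider one real symmetric matrix of order two.*

(a) *For $\delta>0$ and $0<\eta\le\frac1{20}$, there is a stream with $\|H_{k+1}-H_k\|\le\delta$ on which every sequence with $\|U_{k+1}-U_k\|\le\eta$ has error at least $\delta/(8\eta)$ infinitely often.*

(b) *If $U_K$ is a continuous function of $H_0,\dots,H_K$, then $\operatorname{off}(U_K,H_K)=1$ for some stream with $H_0=0$, $\|H_k\|\le1$ and steps of norm $1/K$.*

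*Proof.* (a) Let $H_k$ be $r\operatorname{diag}(1,-1)$ conjugated by the rotation through $2k\eta$, with $r=\delta/(4\eta)$. The frames have angles $\theta_k$ with $|\theta_{k+1}-\theta_k|\le1.1\eta$, and the error is $r|\sin2(2k\eta-\theta_k)|$. The angle $2k\eta-\theta_k$ increases at each step by between $0.9\eta$ and $3.1\eta$. It therefore comes within $0.08$ of $\pi/4$ modulo $\pi/2$ infinitely often, and the error then exceeds $r/2$.

(b) Take $H_k=(k/K)M$, with $M$ in the unit disc of traceless symmetric matrices. Since $U_K$ is continuous on the disc, $M\mapsto U_KMU_K^T$ maps the boundary circle to itself with degree $\pm1$. Its image therefore contains a matrix with zero diagonal. ∎

Part (b) applies to any fixed number of gradient or regularized Newton steps per sample, provided that the steps depend continuously on the data.

### 3.2. A Conserved Index

Let $s=2$ for the complex problem and $s=4$ for the real one, and put $d=s+2=d_{\mathbb F}+1$. Choose anticommuting Hermitian involutions $\gamma_0,\dots,\gamma_s$ of order $s$. For $s=2$ take the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$. For $s=4$ take

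$$\sigma_1\otimes I,\quad\sigma_3\otimes I,\quad\sigma_2\otimes\sigma_1,\quad\sigma_2\otimes\sigma_2,\quad\sigma_2\otimes\sigma_3 .\tag{4}$$

Embed $S^s\times S^1$ in $\mathbb R^d$ by

$$\iota(x,\theta)=\big((2+x_0)\cos\theta,\ (2+x_0)\sin\theta,\ x_1,\dots,x_s\big),$$

and call the image $\Sigma$. Define

$$g(\iota(x,\theta))=\exp\Big(i\theta\sum_jx_j\gamma_j\Big)\in\mathrm{SU}(s).$$

Extend $g$ to a smooth, compactly supported matrix function on $\mathbb R^d$ with values in $\mathrm{SU}(s)$ on a neighborhood $\Omega$ of $\Sigma$.

For a commuting tuple $A$ of order $N$ with joint spectrum in $\Omega$, the matrix $g(A)=\sum_yg(y)\otimes1_{\{y\}}(A)$ is unitary with determinant one. Fourier inversion gives $\|g(A)-g(B)\|\le C\|A-B\|$ for two such tuples. Call them *close* if $C\|A-B\|<1$, and in that case put

$$\nu(A,B)=\frac1{2\pi i}\operatorname{tr}\log\big(g(A)g(B)^*\big).$$

This is a variant of the invariant of Exel and Loring (1989). It is an integer, and so is constant under deformations through close pairs. It is unitarily invariant and additive under direct sums.

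The eigenvalues of $g(A)g(B)^*$ have arguments less than $\pi/3$ in modulus, so $|\nu|\le sN/6<N$. In particular $\nu=0$ when $N=1$, and hence whenever $A$ and $B$ are both diagonal. For three pairwise close tuples,

$$\nu(A,B)+\nu(B,D)=\nu(A,D).\tag{5}$$

Indeed, if unitary matrices $u,v$ satisfy $\|u-I\|,\|v-I\|<1$, then $\operatorname{tr}\log(u^tv^t)-t\operatorname{tr}\log u-t\operatorname{tr}\log v$ is continuous on $[0,1]$, lies in $2\pi i\mathbb Z$, and vanishes at zero.

**LEMMA 3.2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $H_0,\dots,H_K$ be commuting tuples of order $N$ with joint spectra in $\Sigma$ and $\|H_{k+1}-H_k\|\le\varepsilon_0$. If unitary matrices $U_k$ satisfy $\|U_{k+1}-U_k\|\le1$ and $\operatorname{off}(U_k,H_k)\le\varepsilon_0$, then*

$$\Big|\sum_{k<K}\nu(H_{k+1},H_k)\Big|\le2N .$$

*Proof.* Choose real diagonal tuples $\Lambda_k$ such that $Y_k=U_k^*\Lambda_kU_k$ is within $\varepsilon_0$ of $H_k$. Testing on a joint eigenvector shows that the joint spectrum of $Y_k$ lies within $\sqrt d\,\varepsilon_0$ of $\Sigma$. For small $\varepsilon_0$ it therefore lies in $\Omega$, and all pairs used below are close.

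Put $v=U_{k+1}U_k^*$. Then $\|\Lambda_{k+1}v-v\Lambda_k\|\le3\varepsilon_0$. Also $\|v-I\|\le1$ implies $\operatorname{Re}v_{ii}\ge\frac12$. Comparing diagonal entries gives $\|\Lambda_{k+1}-\Lambda_k\|\le6\varepsilon_0$, and hence $\|[v,\Lambda_k]\|\le9\varepsilon_0$.

By (2), $v$ can be deformed to $I$ through unitary matrices whose commutators with $\Lambda_k$ have norm at most $C\varepsilon_0$. Thus

$$\nu(Y_{k+1},Y_k)=\nu(\Lambda_{k+1},v\Lambda_kv^*)=\nu(\Lambda_{k+1},\Lambda_k)=0 .$$

By (5), the sum in the statement telescopes to $\nu(H_K,Y_K)-\nu(H_0,Y_0)$. ∎

### 3.3. A Stream That Changes the Index

The following construction uses the spin matrices and their analogue on the four-sphere (Castelino, Lee, and Taylor, 1998). The signature of a Hermitian matrix is the number of positive eigenvalues minus the number of negative ones.

**LEMMA 3.3.** *For each $n\ge1$ there are real diagonal matrices $Z^0,\dots,Z^s$ of order $O(n^6)$ and a complex projection $p$ such that*

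$$\sum_j(Z^j)^2=I,\qquad\|[p,Z^j]\|\le2/\sqrt n .$$

*The matrix $\sum_j\gamma_j\otimes pZ^jp$ is invertible on the range of $I\otimes p$ and has positive signature.*

*Proof.* Let $\Phi$ exchange the factors of $\mathbb C^s\otimes\mathbb C^s$. Then

$$T:=\sum_j\gamma_j\otimes\gamma_j=2\Phi-I+8\Pi,\tag{6}$$

where $\Pi=0$ for $s=2$, and $\Pi$ projects onto an antisymmetric unit vector $\zeta$ for $s=4$. The first case is the usual Pauli identity.

In the second case the $\gamma_j\otimes\gamma_j$ are commuting involutions. Their product is $I$, and every product over a proper nonempty subset is traceless. So $T$ has eigenvalues $5,1,-3$ with multiplicities $1,10,5$. Expanding $\Phi$ in the matrix basis $I,\gamma_j,i\gamma_j\gamma_k$ gives $\Phi=(7I+2T-T^2)/8$, which proves (6). Taking partial traces in (6) shows that those of $\Pi$ equal $I/4$.

Let $\mathcal S_n$ be the symmetric subspace of $(\mathbb C^s)^{\otimes n}$, with projection $P_n$ and dimension $D_n=\binom{n+s-1}{s-1}$. On $\mathbb C^s\otimes\mathcal S_n$, with factors numbered $0,\dots,n$,

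$$(n+1)P_{n+1}=I+\sum_{i=1}^n\Phi_{0i}.\tag{7}$$

Let $J_j$ be the sum of the actions of $\gamma_j$ on the $n$ factors of $\mathcal S_n$. Since $T=I$ on symmetric tensors, $\sum_jJ_j^2=n(n+s)I$.

The matrix $P_{n+1}/D_{n+1}$ is the average of $(\psi\psi^*)^{\otimes(n+1)}$ over unit vectors $\psi$. By Carathéodory's theorem it is a convex combination $\sum_ac_a(\psi_a\psi_a^*)^{\otimes(n+1)}$ with $O(n^6)$ terms. Taking a partial trace shows that

$$V\xi=\big(\sqrt{D_nc_a}\,(\psi_a^{\otimes n})^*\xi\big)_a$$

is an isometry on $\mathcal S_n$. Put $p=VV^*$ and $Z^j=\operatorname{diag}(\psi_a^*\gamma_j\psi_a)$. Equation (6) gives $\sum_j(Z^j)^2=I$. Equation (7) gives

$$V^*Z^jV=\frac{D_n}{D_{n+1}}\operatorname{tr}_0\big((\gamma_j\otimes I)P_{n+1}\big)=\frac{J_j}{n+s}.$$

Consequently $\sum_jV^*Z^j(I-p)Z^jV=\frac{s}{n+s}I$, which proves the commutator bound.

It remains to find the signature of

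$$\sum_j\gamma_j\otimes J_j=2(n+1)P_{n+1}-(n+2)I+8\sum_i\Pi_{0i}.$$

For $s=2$ the eigenvalues are $n$ and $-(n+2)$, with multiplicities $n+2$ and $n$. The signature is 2.

For $s=4$, the sum $\sum_i\Pi_{0i}$ vanishes on $\mathcal S_{n+1}$. It equals $nEE^*$, where $E\xi=(I\otimes P_n)(\zeta\otimes\xi)$ for $\xi\in\mathcal S_{n-1}$. Formula (7) for $P_n$, together with the partial trace of $\Pi$, gives $nE^*E=\frac{n+3}4I$. The eigenvalues are therefore $n$ with multiplicity $D_{n+1}$, $n+4$ with multiplicity $D_{n-1}$, and otherwise $-(n+2)$. The signature is

$$2(D_{n+1}+D_{n-1})-4D_n=2(n+2).\qquad∎$$

**THEOREM 3.4.** *Let $d>d_{\mathbb F}$ and $0<\delta\le1$. There is a stream of exactly commuting $d$-tuples over $\mathbb F$, of order $N\le C\delta^{-13}$, with*

$$\|H_k\|\le3,\qquad\|H_{k+1}-H_k\|\le\delta,$$

*such that every sequence of frames with $\|U_{k+1}-U_k\|\le1$ has $\operatorname{off}(U_k,H_k)>\varepsilon_0$ at least once in any $2N+2$ consecutive times.*

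*Proof.* Extra components can be set to zero, so assume $d=s+2$. Take $Z$ and $p$ from Lemma 3.3, and put $l=\lceil\sqrt n\,\rceil$. Let $\Theta=\operatorname{diag}(2\pi a/l)_{0\le a<l}$. Let $S$ be the cyclic shift with $Se^{i\Theta}S^*=e^{2\pi i/l}e^{i\Theta}$. Define

$$A=\iota(Z\otimes I,\,I\otimes\Theta),\qquad w=p\otimes S+(I-p)\otimes I,\qquad H_k=w^kAw^{-k}.$$

The matrix $w$ carries the range of $p$ around the circle, in the manner of the pump of Thouless (1983). Each $H_k$ is a commuting tuple with joint spectrum in $\Sigma$, and $\|[w,A]\|=O(n^{-1/2})$. Take $n$ to be a large constant times $\delta^{-2}$. The steps then have norm at most $\min(\delta,\varepsilon_0)$, and the order is $O(\delta^{-13})$.

Put $G=\sum_j\gamma_j\otimes Z^j$, a Hermitian involution. Then $g(A)=u:=I\otimes\cos\Theta+iG\otimes\sin\Theta$. Suppressing identity factors, for every $k$ we have

$$\nu(H_{k+1},H_k)=\frac1{2\pi i}\operatorname{tr}\log(wuw^*u^*).$$

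In this formula replace $G$ by the involutions

$$G_t=\operatorname{sign}\Big((1-t)G+t\big(pGp+(I-p)G(I-p)\big)\Big),\qquad0\le t\le1 .$$

They stay within $O(n^{-1/2})$ of $G$. The matrix $wuw^*u^*$ stays near $I$ and has determinant one, so the integer does not change.

At $t=1$ the involution commutes with $p$. On the range of $p$, the matrix $wuw^*u^*$ then equals $e^{\pm2\pi i/l}$ according as $G_1=\pm1$, and elsewhere it equals $I$. Each eigenvector of $G_1$ is counted $l$ times. Thus $\nu(H_{k+1},H_k)$ is the positive signature of Lemma 3.3. Lemma 3.2, with $K=2N+1$, now proves the complex case.

For the real case take $s=4$, and regard the complex space as a real space of twice the dimension. The resulting real symmetric stream is unitarily equivalent to $H_k\oplus\overline{H_k}$. The stream $\overline{H_k}$ is the one built from $\bar p$, so its index per step is the signature of $\sum_j\bar\gamma_j\otimes pZ^jp$.

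For the matrices (4), $\bar\gamma_j=(I\otimes\sigma_2)\gamma_j(I\otimes\sigma_2)$. The two summands therefore have the same positive index, and Lemma 3.2 applies again. ∎

**REMARK 3.5.** For the Pauli matrices $\bar\sigma_j=-\sigma_2\sigma_j\sigma_2$, so the two indices cancel when the complex example is made real. This is why that example does not contradict Theorem 2.5 over $\mathbb R$. The index also vanishes along continuous paths of exactly commuting tuples. Theorem 3.4 therefore does not decide whether Corollary 2.6 extends to larger $d$.

## 4. BASES FOR ALMOST INVARIANT SUBSPACES

This section derives Proposition 2.1 from the following qualitative statement, and then proves that statement.

**LEMMA 4.1.** *Let $m\le d_{\mathbb F}-1$ and $\alpha>0$. There is $\beta>0$, independent of the matrix size, such that every $m$-tuple of norm at most one whose commutators have norm at most $\beta$ is within $\alpha$ of a commuting tuple over $\mathbb F$.*

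For $m=2$ this is due to Lin (1997) over $\mathbb C$ and to Loring and Sørensen (2016) over $\mathbb R$.

### 4.1. The Linear Estimate

*Proof of Proposition 2.1, given Lemma 4.1.* By scaling, it suffices to obtain error at most 4 whenever $\|[p,A]\|$ is below some absolute constant. Consider any sequence of pairs with $\|[p,A]\|=o(1)$. We construct bases with error at most $3+o(1)$.

For $z\in\mathbb Z^m$, let $Q_z(r)$ be the spectral projection of $A$ for the cube $\|x-z\|_\infty\le r$. Fix a coset $\mathcal Z$ of $10\mathbb Z^m$ in $\mathbb Z^m$, and put $Q(r)=\sum_{z\in\mathcal Z}Q_z(r)$. The matrix

$$\int\kappa(t_1)\cdots\kappa(t_m)\,e^{it\cdot A}\,p\,e^{-it\cdot A}\,dt$$

equals $p+o(1)$ and has no blocks between different cubes of radius 3 centered in $\mathcal Z$. Hence

$$Q(3)\,p\,Q(3)=\sum_{z\in\mathcal Z}Q_z(3)\,p\,Q_z(3)+o(1).\tag{8}$$

Choose a smooth nondecreasing function $c$ with $c(x)=x$ on $[-3,3]$ and with $c'$ compactly supported. Put $A_z^j=c(A^j-z_j)$. By (1), $[p,A_z]=o(1)$. This estimate and those that follow are uniform in $z$.

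Lemma 4.1 gives a commuting tuple $Y_z$ on the range of $p$ within $o(1)$ of $pA_zp$. Polynomial approximation shows that $f(A_z)p=f(Y_z)p+o(1)$ for each continuous $f$. Let $q_z'\le p$ be the spectral projection of $Y_z$ for $[-2,2]^m$. Taking cutoff functions between the cubes of radii 2 and 3, and of radii 1 and 2, gives

$$Q_z(3)q_z'=q_z'+o(1),\qquad Q_z(1)(p-q_z')=o(1).$$

Choose a projection $q_z\le Q_z(3)$ within $o(1)$ of $q_z'$. Then $[q_z,A]=[q_z,A_z]=o(1)$. For $q=\sum_{z\in\mathcal Z}q_z$, orthogonality of the cubes and (8) give

$$[q,A]=o(1),\qquad qpq=q+o(1),\qquad Q(1)(p-q)Q(1)=o(1).$$

Also, $qAq$ is within 3 of the commuting tuple $\sum_zzq_z$.

Put $v=pq(qpq)^{-1/2}$, with the inverse taken on the range of $q$, and let $e=vv^*\le p$. Then $v^*v=q$ and $v=q+o(1)$, and (1) gives $[v,A]=o(1)$. Thus $[e,A]=o(1)$, and the range of $e$ has a basis in which $eAe$ is within $3+o(1)$ of diagonal. The remaining projection satisfies

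$$[p-e,A]=o(1),\qquad(p-e)Q(1)=o(1).$$

Repeat the construction with $p-e$ and the next coset. After all $10^m$ cosets, the remaining projection has product $o(1)$ with every $Q(1)$. These projections $Q(1)$ sum to at least $I$, so the remainder is eventually zero. The removed projections commute with $A$ up to $o(1)$, so the union of their bases has error at most $3+o(1)$. ∎

### 4.2. Representations of Spheres

It remains to prove Lemma 4.1 for four real matrices. Fix a free ultrafilter $\omega$ on $\mathbb N$. An *ultraproduct* $\mathcal M$ is the real C\*-algebra of bounded sequences of real matrices of given sizes, modulo the sequences that tend to zero along $\omega$.

Finite orthogonal families of projections in $\mathcal M$ lift to such families of matrices. Hence nonzero corners $e\mathcal Me$ are again ultraproducts. Comparing ranks shows that, of any two projections, one is equivalent to a subprojection of the other.

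A *representation* of a compact set $K\subset\mathbb R^n$ is a unital \*-homomorphism $\varphi:C(K,\mathbb R)\to\mathcal M$. Distances between representations are measured on the coordinate functions. A representation is *finite* if $\varphi(f)=\sum_i f(y_i)e_i$ for finitely many points and projections. Finite representations lift to commuting matrices.

A representation of $S^k=\mathbb R^k\cup\{\infty\}$ is *admissible* if $k\le3$, or if $k=4$ and its restriction to $C_0(\mathbb R^4)$ induces zero on complex $K_0$. The Bott projection on $S^4$ is $\frac12(I+\sum_j x_j\gamma_j)$. So for $k=4$, admissibility says that $\sum_j\gamma_j\otimes Y^j$ has signature zero for $\omega$-almost all terms $Y$ of a lift.

We use the following published facts. Here $\mathcal K$ denotes the real compact operators.

(A) For a separable real C\*-algebra $\mathcal B$ and $k\ge1$, the homotopy classes of asymptotic morphisms $C_0(\mathbb R^k)\to\mathcal B\otimes\mathcal K$ form a group naturally isomorphic to $KK(C_0(\mathbb R^k),\mathcal B)=KO_{-k}(\mathcal B)$. This is the real form (Boersema and Loring, 2016, Section 4) of the unsuspension theorem of Dadarlat and Loring (1994), combined with the identification of real E-theory and KK-theory for nuclear algebras (Boersema, Loring, and Ruiz, 2016). Its hypothesis of homotopy symmetry holds because $C_0(\mathbb R^k)$ is a suspension.

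(B) The groups $KO_{-1}$, $KO_{-2}$ and $KO_{-3}$ are stable homotopy classes of unitary matrices over the complexification satisfying, respectively, $u^T=u$; $u^*=u=-u^\sharp$; and $u^\sharp=u^*$. Here $\sharp$ is the symplectic transpose (Boersema and Loring, 2016, Theorem 7.1). Also $KO_{-4}(\mathcal B)=K_0(\mathcal B\otimes\mathbb H)$, where $\mathbb H$ denotes the quaternions.

**LEMMA 4.2.** *For $1\le k\le4$ and $\alpha>0$ there is an integer $r$ with the following property. For every admissible representation $\varphi$ of $S^k$ in any ultraproduct $\mathcal M$, there is a finite representation $\psi$ in $M_r(\mathcal M)$ such that $\varphi\oplus\psi$ is within $\alpha$ of a finite representation.*

*Proof.* The unitaries in (B) lift, by symmetrization and polar decomposition, to sequences in $\mathrm U(n)/\mathrm O(n)$, $\mathrm{Sp}(n)/\mathrm U(n)$ and $\mathrm{Sp}(n)$ respectively. Each of these spaces is one orbit of $\mathrm U(n)$ or $\mathrm{Sp}(n)$, and every element of those groups is $e^X$ with $\|X\|\le\pi$. The lifts are therefore joined to the base point by uniformly Lipschitz paths. Hence $KO_{-k}(\mathcal M)=0$ for $1\le k\le3$.

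The group $KO_{-4}(\mathcal M)$ injects into the $K_0$ group of the complexification, since both are determined by sequences of ranks. In all four cases, then, the class of $\varphi|_{C_0(\mathbb R^k)}$ vanishes. By continuity of K-theory it vanishes in some separable unital subalgebra, and (A) gives a null-homotopy.

Call a self-adjoint tuple $Y$ a *$\beta$-representation* if its commutators and $\sum_j(Y^j)^2-1$ have norm at most $\beta$. Evaluate the null-homotopy on the functions $x_j-x_j(\infty)$ at a large value of the asymptotic parameter. Compress to a large matrix corner, symmetrize, and restore the constants. For any $\beta>0$ this gives a path of $\beta$-representations in a matrix algebra over $\mathcal M$. After adding short segments at its ends, the path joins $\varphi\oplus\infty\oplus\cdots\oplus\infty$ to $\infty\oplus\cdots\oplus\infty$.

If $\beta$ is small, every $\beta$-representation $Y$ has a complement $Y'$ such that $Y\oplus Y'$ is within $\alpha$ of a finite representation. To see this, choose functions $f_i$ supported near points $y_i\in S^k$, with $\sum_i f_i^2=1$. Approximate them by polynomials, evaluate at $Y$, and normalize the resulting column. This gives an isometry $v$ with $\|yv-vY\|\le\alpha/2$, where $y=\operatorname{diag}(y_i)$. Conjugate $\infty\oplus y$ by the orthogonal involution

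$$\begin{pmatrix}0&v^*\\v&1-vv^*\end{pmatrix}.$$

The result is a finite representation whose first block column is within $\alpha/2$ of $(Y,0)^T$. Take $Y'$ to be its lower right block.

Now use the telescoping argument of Dadarlat (1995). Choose points $Y_0,\dots,Y_n$ along the path, including its endpoints, with consecutive distances at most $\alpha$. The tuple $\Psi=\bigoplus_{i<n}(Y_i'\oplus Y_{i+1})$ is within $2\alpha$ of a finite representation. The tuple

$$Y_0\oplus\Psi=\bigoplus_{i<n}(Y_i\oplus Y_i')\oplus Y_n$$

is within $\alpha$ of one. Since $\alpha$ is arbitrary, this proves the assertion with $r$ depending on $\varphi$.

Suppose that no $r$ works for all $\varphi$, and lift a counterexample for each $r$. Some term $X_r$ of the lift is a $(1/r)$-representation, of order $N_r$ say, such that $X_r\oplus Z$ is farther than $\alpha/2$ from every exact matrix representation whenever $Z$ is exact of order $rN_r$. Otherwise, rounding joint eigenvalues to a fixed finite net would give the required finite representations. For $k=4$ we can also choose $X_r$ with signature zero.

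The sequence $(X_r)$ defines an admissible representation in a new ultraproduct. Apply what was just proved to it with tolerance $\alpha/3$, lift the finite representations, and pad with copies of $\infty$. This contradicts the choice of $X_r$ for some large $r$. ∎

### 4.3. Removing Cells from the Spectrum

As in Friis and Rørdam (1996), we make a hole in each cell of the spectrum and retract. The extra summand required by Lemma 4.2 is taken from the same cell.

**LEMMA 4.3.** *Let $K$ be the $k$-skeleton of a cubical subdivision of $[-1,1]^4$, where $1\le k\le4$. Identify one open $k$-cell with $\mathbb R^k$, and let $B_t$ be its closed ball of radius $t$ about zero. For every representation $\varphi$ of $K$ there is a representation $\varphi'$ in the same ultraproduct that agrees with $\varphi$ on functions constant on $B_5$ and vanishes on functions supported in $B_1$.*

*Proof.* Fix $\alpha>0$ and take $r$ from Lemma 4.2. Choose disjoint closed balls $D_0',\dots,D_r'$ in the interior of $B_5$, and smaller concentric balls $D_i$. There are mutually orthogonal projections $e_i$ such that

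$$e_i\varphi(f)=\varphi(f)\ \text{ if }\operatorname{supp}f\subset D_i,\qquad e_i\varphi(f)=0\ \text{ if }f|_{D_i'}=0 .$$

To obtain $e_i$, take a function equal to 1 on $D_i$ and supported in $D_i'$, lift its image to symmetric matrices, and use their spectral projections for $(\frac12,\infty)$. Relabel so that $e_0$ has the least rank along $\omega$. Then every $e_i$ contains a copy of $e_0$. Let $a$ be the sum of these copies for $i=1,\dots,r$.

Choose a continuous map $h:K\to K$ that is the identity outside $B_5$, maps $B_5$ into itself, is constant on each $D_i'$ with $i\ge1$, and satisfies $h^{-1}(B_3)\subset D_0$. Such a map is obtained by collapsing these balls and then stretching $D_0$ radially over $B_3$. Put $\varphi_1(f)=\varphi(f\circ h)$. This representation acts by scalars on each $e_i$ with $i\ge1$, so it commutes with $a$.

Let $\mathcal I\cong C_0(\mathbb R^k)$ be the ideal of functions vanishing outside the interior of $B_3$. Then $\varphi_1(\mathcal I)\subset e_0\mathcal Me_0$. If $e_0=0$, take $\varphi'=\varphi_1$. Otherwise $\varphi_1|_{\mathcal I}$ extends to a representation $\varphi_0$ of $S^k$ in this corner.

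The representation $\varphi_0$ is admissible. For $k=4$, the map $\mathcal I\to\mathcal M$ factors through the functions on a contractible cube, so it annihilates the Bott class. The $K_0$ group of the complexified corner injects into that of the complexification of $\mathcal M$, so the class also vanishes in the corner.

Since $(e_0+a)\mathcal M(e_0+a)\cong M_{r+1}(e_0\mathcal Me_0)$, Lemma 4.2 gives a finite representation $\psi$ in $a\mathcal Ma$ and a finite representation $\tau$ within $\alpha$ of $\varphi_0\oplus\psi$. Regard $\psi$ as defined on $C(K)$ by replacing $\infty$ with a fixed point $y\in\partial B_3$. Put

$$\varphi_2=(1-a)\varphi_1+\psi .$$

This representation agrees with $\varphi$ on functions constant on $B_5$. For each $f\in\mathcal I$ it satisfies $\varphi_2(f)=\tau(f)+o(1)$ as $\alpha\to0$.

Let $q$ be the spectral projection of $\tau$ for $B_2$, and choose $b\in\mathcal I$ equal to 1 on $B_2$. For every $f\in C(K)$,

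$$\varphi_2(f)q=\varphi_2(f)\tau(b)q=\tau(fb)q+o(1).\tag{9}$$

Since $\tau(fb)q$ is self-adjoint, $[\varphi_2(f),q]=o(1)$. The unital contractive map

$$f\longmapsto(1-q)\varphi_2(f)(1-q)+f(y)q$$

is therefore multiplicative up to $o(1)$. By (9), it agrees with $\varphi$ up to $o(1)$ on functions constant on $B_5$. It is $o(1)$ on functions supported in $B_1$, because for these $\tau(f)=q\tau(f)$.

Finally, lift these maps on a countable dense rational subalgebra containing dense subsets of both classes of functions. Letting $\alpha$ tend to zero sufficiently slowly along $\omega$ gives an exact representation $\varphi'$ with both properties. ∎

*Proof of Lemma 4.1 over $\mathbb R$.* A sequence of counterexamples would define a representation of $[-1,1]^4$ that is not a limit of finite representations. Subdivide the cube into cubes of side $t$, and let $K_k$ be the $k$-skeleton.

Given a representation $\varphi$ of $K_k$ with $k\ge1$, apply Lemma 4.3 to each $k$-cell in turn. Later applications preserve earlier holes, because a function supported in one open cell vanishes on the others. The resulting representation $\varphi'$ agrees with $\varphi$ on functions that are constant on each of the balls $B_5$. Collapsing these balls within their cells shows that every coordinate function is within $t$ of such a function. So $\varphi'$ is within $2t$ of $\varphi$.

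The representation $\varphi'$ is supported on $K_k$ with an open ball removed from each $k$-cell. Retracting each punctured cell to its boundary gives a representation of $K_{k-1}$ within $3t$ of $\varphi$. After four steps we reach a representation of the finite set $K_0$ within $12t$ of the original one. Since $t$ is arbitrarily small, this is a contradiction. ∎
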